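# The exact addition breakdown point of the regression depth median is NP-hard to compute in every fixed dimension p ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

The regression depth median of Rousseeuw and Hubert (1999) has asymptotic breakdown value 1/3 under a regular linear model. Its exact breakdown point at a given sample has been sought since its introduction. For the addition version, Zuo (2020) proposed a formula in terms of the maximum depth, attained by placing all outliers at one site.

We show that no polynomial-time formula exists in multiple regression unless P = NP. For every fixed number $p\ge3$ of parameters, computing the addition breakdown point of rational data in general position is NP-hard, even with error $n^{-\varepsilon}$. This holds however the deepest fits are selected or averaged, although a deepest fit can itself be found in polynomial time.

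Without any complexity assumption, we show that for $p\ge3$ no bounded number of outlier sites is least favourable for all samples. On the positive side, $O(p/\varepsilon^4)$ sites are always within a factor $1+\varepsilon$ of least favourable, up to $O(p/\varepsilon^4)$ additional points. This gives a polynomial-time approximation for fixed $p$ and $\varepsilon$.

**Key words and phrases:** finite-sample breakdown point, regression depth, deepest fit, least favourable contamination, NP-hardness.

**Running title:** Exact breakdown of the depth median.

## 1 Introduction

Rousseeuw and Hubert (1999) (RH99) measure the quality of a regression hyperplane by the least number of observations it must meet while being tilted to a vertical position. The maximizer of this depth is a regression analogue of the median. Under a regular linear model its breakdown value tends to 1/3 (Van Aelst and Rousseeuw 2000; Van Aelst et al. 2002).

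Less is known at a fixed sample, where robustness is measured by the finite-sample breakdown point of Donoho and Huber (1983). RH99, Mizera (2002) (M02) and Van Aelst et al. (2002) gave lower bounds. Zuo (2020) (Z20) took up the problem of the exact value. He stated that for $n$ observations in general position, with $p$ parameters and maximum depth $k^*$, the addition breakdown point (ABP) equals
$$\frac{k^*-p+1}{n+k^*-p+1}.\tag{1}$$
His argument for the upper bound puts all outliers at one site. The exact result of Liu, Zuo and Wang (2017) for Tukey's median also concerns contamination at one site. Other recent work on regression depth treats the existence of deep fits (Schnider and Soberón 2023) or error rates (Gao 2020; Diakonikolas et al. 2026).

This article shows that the exact problem is of a different nature once there are two regressors. All results concern the ABP and samples in general position.

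* For every fixed $p\ge3$, computing the ABP is NP-hard (Theorem 3.1). Unless P = NP, this excludes every expression that can be evaluated in polynomial time, including any efficiently computable correction of (1).
* For every $p\ge3$ and every $s$, there are arbitrarily large samples at which outliers confined to $s$ sites must be more numerous, by a fixed fraction of $n$, than unrestricted outliers (Theorem 3.2).
* A bounded number of sites nevertheless comes close to the worst case. For fixed $p$, the ABP of a large sample can be found to any fixed accuracy in polynomial time (Proposition 3.2).

The closest hardness result we know is that of Amenta et al. (2000): evaluating regression depth is hard when the dimension is part of the input. In fixed dimension, as they note, a deepest fit is found in polynomial time. In our setting the estimator is therefore tractable, and only its breakdown point is hard.

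We consider linear fits
$$y\approx(1,x^\top)\beta,\qquad x\in\mathbb R^{p-1},\quad \beta\in\mathbb R^p,\quad p\ge2,$$
with no stochastic assumption on the data.

Section 2 gives the definitions. Section 3 proves the general bounds and states the two theorems, whose common proof is in the Appendix. Section 4 discusses sharpness and formula (1). Section 5 contains concluding remarks.

## 2 Finite sample breakdown point and regression depth

### 2.1 The addition breakdown point

Let $Z^n=\{(x_i,y_i):1\le i\le n\}$ with $n>p$, and put $w_i=(1,x_i^\top)^\top$. The sample is *in general position* (IGP) if any $p$ of the $w_i$ are linearly independent and no fit passes through $p+1$ observations. A contamination $Y^m$ is an arbitrary multiset of $m$ further observations. Its distinct elements are its *sites*.

**Definition 2.1** (Donoho and Huber 1983). For an estimator $T$, let $m_T$ be the least $m$ such that $\sup_{Y^m}\|T(Z^n+Y^m)\|=\infty$. Then $\mathrm{ABP}(T,Z^n)=m_T/(n+m_T)$.

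### 2.2 Regression depth and its median

We identify $v\in\mathbb R^p$ with the affine function $v(x)=(1,x^\top)v$. A fit $\beta$ and a direction $v$ *touch* the observation $(x,y)$ if
$$(y-\beta(x))\,v(x)\le0 .$$
A direction is *admissible* for a sample if it vanishes at none of its design points.

**Definition 2.2** (RH99). The depth $k(\beta;Z)$ is the least number of observations of $Z$ touched by $(\beta,v)$, over admissible $v$. Its maximum over $\beta$ is $k^*(Z)$, and its maximizers are the *deepest fits*.

An untouched observation stays untouched under small changes of $v$. Hence every direction, admissible or not, gives an upper bound on the depth.

A *depth median* is any estimator $T$ with values in the closed convex hull of the deepest fits. This covers the usual average and every selection rule. To treat them together, define three numbers:

* $m_-$ is the least $m$ for which the deepest fits of $Z^n+Y^m$, over all $Y^m$, form an unbounded set.
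* $m_s$ is defined in the same way, with $Y^m$ restricted to at most $s$ sites.
* $m_+$ is the least $m$ for which the convex hull of the deepest fits can be moved arbitrarily far from the origin.

Then $m_-\le m_s$, and every depth median satisfies
$$m_-\le m_T\le m_+ .\tag{2}$$

## 3 Finite sample breakdown point of the depth median

Throughout this section $Z^n$ is IGP.

### 3.1 Preliminary lemmas

Part (i) of the first lemma is the fact behind the known lower bounds (M02; Van Aelst et al. 2002; Z20).

**Lemma 3.1.** *There are $c\in(0,1]$ and $M>0$, depending on $Z^n$, with the following properties.*

*(i) If $\|\beta\|\ge M$ and $\big\|v+\beta/\|\beta\|\big\|\le c$, then $(\beta,v)$ touches at most $p-1$ points of $Z^n$. In particular, if $Z^n+Y^m$ has a deepest fit of norm at least $M$, then $k^*(Z^n+Y^m)\le m+p-1$.*

*(ii) Every open cell cut out by the hyperplanes $\{v:w_i^\top v=0\}$ contains a closed ball of radius $c$ centred at a unit vector.*

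**Proof.** There are finitely many cells, so (ii) holds for small $c$. By IGP and compactness, we may also take $c$ so small that every unit vector $u$ has $|w_i^\top u|>c\|w_i\|$ for all but $p-1$ indices.

Let $M>\max_i|y_i|/c$ and $u=\beta/\|\beta\|$. For those indices, both $y_i-\beta(x_i)$ and $v(x_i)$ have the sign of $-w_i^\top u$. ∎

**Lemma 3.2.** *If $\|\theta\|$ is large enough, there are two sites on the fit $\theta$ with the following property. Let $Y$ lie on $\theta$ and contain at least $g\ge p$ copies of each of them. Suppose that $\theta^\top\beta\ne\|\theta\|^2$, and that $\|\beta\|>M$ or $k(\beta;Z^n)<g$. Then*
$$k(\beta;Z^n+Y)<|Y|\le k(\theta;Z^n+Y).$$

**Proof.** Choose a unit vector $u\perp\theta$ and $A\in[2M,3M]$ so that both vectors
$$w_\pm=\pm u+A\theta/\|\theta\|^2$$
have nonzero first coordinate. Give each the response $A$. Dividing by the first coordinate produces two observations on $\theta$ and does not affect touching.

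Assume $A/\|\theta\|<c/4$. If $\|v\|\le2$ and $|u^\top v|\ge c$, then $w_\pm^\top v$ has the sign of $\pm u^\top v$. Write $r_\pm=A-w_\pm^\top\beta$. It suffices to find a direction that touches fewer than $g$ points of $Z^n$ and misses one of the two sites.

If $\|\beta\|\le M$, both $r_\pm$ are positive. By Lemma 3.1(ii), a cell attaining $k(\beta;Z^n)$ contains a $v$ with $\|v\|\le2$ and $|u^\top v|\ge c$. This direction misses one site.

If $\|\beta\|>M$, assume by symmetry that $u^\top\beta\ge0$, so that $r_-\ge r_+$. The direction $v=-\beta/\|\beta\|-cu$ touches at most $p-1$ points of $Z^n$, and $w_-^\top v>0>w_+^\top v$. It touches both sites only if $r_-\le0\le r_+$. That would force $r_+=r_-=0$, and hence $\theta^\top\beta=\|\theta\|^2$. ∎

The next lemma says that little is lost by moving all outliers vertically onto the escaping fit.

**Lemma 3.3.** *Let $\theta$ be a deepest fit of $Z^n+Y^m$ with $\|\theta\|\ge2M/c$. For each $\beta$ with $\|\beta\|\le M$, there is an admissible $v$ such that the number $e$ of points of $Z^n$ touched by $(\beta,v)$ satisfies*
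$$e\le U+p-1,\qquad U=\#\{(x,y)\in Y^m:(\theta(x)-\beta(x))\,v(x)>0\}.$$

**Proof.** Put $k=k^*(Z^n+Y^m)$, and let $v$ attain the depth of $\beta$ in $Z^n+Y^m$. Then $(\beta,v)$ touches at most $k-e$ outliers.

Let $v'=(\beta-\theta+\tau v)/\|\theta\|$ with $\tau>0$ small. By Lemma 3.1(i), $(\theta,v')$ touches at most $p-1$ points of $Z^n$, and therefore at least $k-p+1$ outliers. So at least $e-p+1$ outliers are touched by $(\theta,v')$ and not by $(\beta,v)$.

Let $(x,y)$ be one of them. If $\theta(x)=\beta(x)$, the two touching conditions would coincide, so $\theta(x)\ne\beta(x)$. Being touched by $(\theta,v')$ then means $(y-\theta(x))(\theta(x)-\beta(x))\ge0$. Thus $y-\beta(x)$ has the sign of $\theta(x)-\beta(x)$, and the point is counted by $U$. ∎

### 3.2 Upper bounds and approximation of the ABP

**Proposition 3.1.** *With $k^*=k^*(Z^n)$,*
$$k^*-p+1\le m_-,\qquad \max(m_2,m_+)\le2k^*+2 .$$

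**Proof.** Adding points cannot lower the maximum depth, so Lemma 3.1(i) gives the first inequality. This is the lower bound of Z20.

For the second, apply Lemma 3.2 with $g=k^*+1$, noting that $k^*\ge p$. All deepest fits then lie in the hyperplane $\{\beta:\theta^\top\beta=\|\theta\|^2\}$, whose distance from the origin is $\|\theta\|$. ∎

We use three standard results.

* **(F1)** A finite multiset, with a class of sets of VC dimension $D$, has a sample of size $O(D/\alpha^2)$ in which the proportion of every set of the class is reproduced to within $\alpha$ (Li, Long and Srinivasan 2001).
* **(F2)** A first-order sentence over the reals, with boundedly many variables and rational polynomials of bounded degree, is decidable in polynomial time. Its quantifier-free part may be any polynomial-time function of the signs of the polynomials (Renegar 1992).
* **(F3)** A subset of the line defined by such a formula is a finite union of points and intervals. Their endpoints are roots of integer polynomials of bounded degree and polynomial bit size (Basu, Pollack and Roy 2006, Chapter 14).

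**Proposition 3.2.** *There is an absolute constant $C$ such that, for $0<\varepsilon<1$ and $s=\lceil Cp/\varepsilon^4\rceil$,*
$$\max(m_s,m_+)\le(1+\varepsilon)m_-+s .\tag{3}$$
*For fixed $p$ and $\varepsilon$ and rational data, $m_s$ is computable in polynomial time. For every depth median $T$,*
$$\Big|\mathrm{ABP}(T,Z^n)-\frac{m_s}{n+m_s}\Big|\le\varepsilon+\frac sn .$$

**Proof.** Put $m=m_-$ and $a=\varepsilon/5$. Take $Y^m$ with a deepest fit $\theta$ of arbitrarily large norm.

The sets $\{x:v(x)v'(x)>0\}$ form a class of VC dimension $O(p)$. By (F1), some sample of $s_0=O(p/a^4)$ design points of $Y^m$ reproduces their proportions to within $a^2$. Place $\lceil(1+a)m/s_0\rceil$ observations on $\theta$ at each sampled design point. Add
$$g=\lceil2am+p/a\rceil+p$$
copies of each site of Lemma 3.2, and call the result $Y'$. For suitable $C$, it has at most $s$ sites and at most $(1+\varepsilon)m+s$ points.

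Suppose $\|\beta\|\le M$ and $k(\beta;Z^n)\ge g$. Take $v,e,U$ from Lemma 3.3, so that $U\ge e-p+1>2am+p/a$. The number of points of $Y'$ not touched by $(\beta,v)$ is at least
$$(1+a)(U-a^2m)\ge U+aU-2a^2m>U+p>e .$$
Hence $k(\beta;Z^n+Y')<|Y'|$. Lemma 3.2 covers all other fits off the hyperplane $\theta^\top\beta=\|\theta\|^2$. That hyperplane therefore contains every deepest fit, which proves (3).

To compute $m_s$, enumerate the multiplicities of $s$ sites with total at most $2n+2$. For each choice, consider the sentence "for every bound there are sites and a deepest fit whose norm exceeds that bound". It has $O(ps)$ real variables, so (F2) applies. The last assertion follows from (2) and (3). ∎

### 3.3 The exact ABP

**Theorem 3.1.** *Fix $p\ge3$ and $0<\varepsilon<1$. Given a rational IGP sample $Z^n$ and an integer $m_0<n/2$, it is NP-hard to distinguish between*
$$m_+\le m_0\qquad\text{and}\qquad m_->m_0+n^{1-\varepsilon}.$$
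*Consequently, for every depth median $T$, it is NP-hard to compute $\mathrm{ABP}(T,Z^n)$, even with absolute error $n^{-\varepsilon}$.*

**Theorem 3.2.** *For every $p\ge3$ and $s\ge1$, there are a constant $c_{p,s}>0$ and IGP samples of arbitrarily large size $n$ with*
$$m_s\ge m_++c_{p,s}\,n .$$

**Proof.** Both theorems are proved in the Appendix. ∎

**Remarks 3.1.**

1. Neither theorem is caused by ties. In the first alternative of Theorem 3.1 all deepest fits escape together. In the second, none can escape even with $n^{1-\varepsilon}$ further outliers.
2. Theorem 3.2 is unconditional. With $s=1$, it shows that point-mass contamination can overstate the ABP by an amount that does not vanish as $n\to\infty$.

## 4 Sharpness of the results

**The dimension.** Both theorems concern a phenomenon absent from simple regression. For $p=2$,
$$(n-3)/2\le m_-\le\max(m_1,m_+)\le n/2+2 .$$
Indeed, any $n+m$ points admit a fit of depth at least $(n+m)/3$ (RH99; Amenta et al. 2000). Lemma 3.1(i) then gives the lower bound.

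For the upper bound, add $\lfloor n/2\rfloor+2$ copies of $(x_0,\lambda)$, where $x_0$ is not a design point. Take any fit passing below this site. For small $\tau>0$, the two directions $\tau\pm(x-x_0)$ miss the site, and their counts sum to at most $n+2$. Every deepest fit therefore has $\beta(x_0)\ge\lambda$, and $\lambda$ is arbitrary.

**The accuracy.** Unless P = NP, the error $n^{-\varepsilon}$ in Theorem 3.1 cannot be replaced by a positive constant, by Proposition 3.2. The same proposition forces $c_{p,s}\to0$ as $s\to\infty$.

**Formula (1).** By Proposition 3.1, (1) is a valid lower bound. It is not always an equality. For a fixed unsatisfiable formula, the Appendix constructs arbitrarily large samples with $k^*<m_0$ and $m_->m_0+\Delta/8$, where $\Delta$ is proportional to $n$.

## 5 Concluding remarks

(I) **What the maximum depth determines.** The number of outliers needed always lies between $k^*-p+1$ and $2k^*+2$. For $p\ge3$, its exact position in this range can encode an arbitrary instance of satisfiability.

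(II) **Finite sample versus asymptotic breakdown.** The samples in Theorems 3.1 and 3.2 are constructed, and the limit 1/3 under the linear model is unaffected. The theorems concern exact results claimed for all IGP samples.

(III) **Replacement.** Our proofs do not cover the replacement breakdown point, and we leave its complexity open.

## Appendix

**Proof of Theorems 3.1 and 3.2**

Put $d=p-1\ge2$. We reduce from satisfiability of a formula in conjunctive normal form (Cook 1971), with variables $z_1,\dots,z_q$ and nonempty clauses.

The idea is to slide a horizontal fit upward through the data. At one level for each clause, the only directions that touch few observations correspond to the literals of that clause. A successful contamination must put few points on the wrong side of one of them. Outliers concentrated at $x=0$ would pass all these tests, but the final levels force many outliers away from $x=0$. Their positions encode a truth assignment.

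### The construction

**Normals and tests.** Let $\kappa=1/(100q)$, and let $e_1,\dots,e_d$ be the coordinate vectors. We use the following *normals* $b\in\mathbb R^d$, each with an *allowance* $\ell_b$. The integer $L$ is fixed below.

| name | $b$ | $\ell_b$ |
|---|---|---|
| literal $z_i$ | $e_1-(4i-1)\kappa e_2$ | $(i-1)L$ |
| literal $\neg z_i$ | $-e_1+(4i-2)\kappa e_2$ | $(q-i)L$ |
| fences | $e_1$, $\ -e_1+(4q+1)\kappa e_2$, $\ e_1\pm\kappa e_k$ $(3\le k\le d)$ | $0$ |

There are $J=2q+2d-2$ normals, no two of them parallel. The $2d-2$ fences span $\mathbb R^d$.

A *test* is a set of normals. The tests are, in order: each fence alone, the normals of each clause, and each fence alone again.

Let $E=20d(J+2)$, and let $\Delta\ge8E$ be a multiple of 8. Define
$$L=20d\Delta,\qquad K=qL,\qquad r_b=\ell_b/2+2\Delta,$$
$$G=\sum_{\text{tests}}\Big(2\Delta+4\sum_{b\in\text{test}}r_b\Big),\qquad R=2^d(G+2\Delta),\qquad\rho=2R+\Delta .$$

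**Regions.** Let $o=5e_2$ and $Q=\{x:\|x-o\|_\infty<1\}$. The *corners* are the $2^d$ components of $\{x:1<|x_k-o_k|<2\text{ for all }k\}$. Three elementary facts will be used:

* A convex set that meets every corner contains $Q$.
* Every hyperplane $b^\perp$ meets $Q$.
* On the corners, and on $Q\cap\{|x_1|>1/2\}$, the sign of $b^\top x$ is that of $b_1x_1$.

**Units.** The *nominal data* consist of the following units, built on base points $a$. We call a response a height.

| unit | number | base point | observations |
|---|---|---|---|
| slit of $b$ | $R/2$ per normal | $a\in Q\cap b^\perp$ | $(\pm a,-1)$, $(\pm a,h)$ |
| frame | $R/2^d$ per corner | $a$ in that corner | $(\pm a,h)$, and $(-a,-1)$ twice |
| hub | $\Delta$ | $\Vert a\Vert_\infty<1/4$ | $(\pm a,h)$ |
| reserve | $K-3\Delta$ | $a\in Q$ | $(a,-1)$, $(a,h)$ |
| gate | $\Delta$ per test | $a\in Q$ | $(a,h)$, $(-a,h')$ |
| booster of $b$ | $r_b$ per test containing $b$ | $a,a'\in Q$ | $(-a,h)$, $(a',h)$, $(a,h')$, $(-a',h')$ |
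| anchor | $2n_c$ | $a=\Lambda\pi_j$ | $(\pm a,0)$, $(\pm a,h)$ |

The observations outside the anchors form the *core*, and $n_c$ is their number. Gates and boosters together contain $G$ observations. The total is $n=9n_c$, and we put
$$m_0=(n-\rho)/2 .$$
This is an integer. Also $n_c>\max(\rho,2K,7d)$ and $m_0\ge4n_c$.

The base points satisfy the following conditions.

* Half the gates of each test have $a_1>1/2$, and half have $a_1<-1/2$.
* A booster of $b$ has $b^\top a>0>b^\top a'$, while $a$ and $a'$ lie strictly on the same side of every other normal's hyperplane.
* The $\pi_j$ satisfy $\|\pi_j-e_1\|_\infty<1/4$. Together with the origin they are in affine general position.
* The slit points of each $b$ are in affine general position within $b^\perp$. The remaining core base points are in affine general position.

Such points can be chosen one at a time from rational grids of polynomial size. Fix $c_0\in(0,1]$ so that every $\gamma\in\mathbb R^d$ has $|\gamma^\top\pi_j|\ge c_0\|\gamma\|$ for all but $d-1$ indices.

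**Heights.** Assign the integers $1,2,\dots,h_0$ test by test. Within a test, assign first the $h$ of each booster, then the $h$ of each gate, then the $h'$ of each gate, and finally the $h'$ of each booster.

A gate or booster is *open* at level $t$ if $h<t<h'$. The *level of a test* is the half-integer at which all its gates are open. Whenever a gate is open, so are all boosters of its test, and no unit of another test is open.

Give the slit, frame and anchor units distinct heights $h\in\{h_0+1,\dots,h_1\}$. Choose an integer $H\ge2h_1+4$ such that any affine function bounded in absolute value by $h_1+1$ at $d+1$ of the $\pi_j$ is less than $H/2$ at the origin. The hubs get the heights $H+1,\dots,H+\Delta$, and all reserves get $H+\Delta+1$. Put
$$\Lambda=40d(4H+1)/c_0,\qquad t_1=h_0+\tfrac12,\qquad t_2=H+\Delta+\tfrac12 .$$

**Perturbation.** Let $\delta>0$ be small. In each slit of $b$, move the design points of the two upper observations by $\delta b$ and those of the two lower ones by $-\delta b$. Then add $\delta^2(i,i^2,\dots,i^{d+1})$ to the $i$th observation of the whole sample, following Emiris and Canny (1995). The result is $Z^n$.

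Each determinant in the IGP condition is a polynomial in $\delta$ whose leading coefficient is a Vandermonde determinant. So $Z^n$ is IGP for small $\delta$.

### Scores of horizontal fits

Let the *score* $S(\beta,v)$ be the number of untouched points of $Z^n$ minus the number of touched ones. Thus $(\beta,v)$ touches $(n-S)/2$ points of $Z^n$. Write $S(t,v)$ when $\beta$ is the constant $t$.

For the nominal data put
$$S_0(t,v)=\sum\operatorname{sgn}(y-t)\operatorname{sgn}v(x),\qquad \operatorname{sgn}0=0 .$$
Let $v_0=v(0)$, $\chi=\operatorname{sgn}(h-t)$ and
$$\sigma_\pm(a)=\operatorname{sgn}v(a)\pm\operatorname{sgn}v(-a).$$
Note that $\sigma_+\ge0$ if $v_0\ge0$, and $\sigma_+\le0$ if $v_0\le0$. At positive half-integers $t\le t_2$, and at all $t\in[t_1,t_2]$, the units contribute to $S_0$ as follows.

| unit | contribution |
|---|---|
| slit, anchor | $(\chi-1)\sigma_+(a)$ |
| frame | $(\chi-1)\sigma_+(a)+\sigma_-(a)$ |
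| hub | $\chi\,\sigma_+(a)$ |
| reserve | $0$ |
| gate | $-\sigma_-(a)$ if open, otherwise $\chi\,\sigma_+(a)$ |
| booster | $\sigma_-(a)-\sigma_-(a')$ if open, otherwise $\chi\,(\sigma_+(a)+\sigma_+(a'))$ |

For the core, the table also holds at $t=-1/2$.

**Lemma A.1.** *For all sufficiently small $\eta>0$, all $0<\delta\le\eta$, all $t\in[t_1,t_2]$ and all unit $v$:*

*(a) $S(t,v)\le2R+2\Delta+E$ if $v_0\ge-\eta$.*

*(b) $S(t,v)\le2R+E$ in each of three cases: $|v_0|\le\eta$; $\ t=t_1$ and $v_0\le\eta$; $\ t=t_2$ and $v_0\ge-\eta$.*

*(c) At least $K-3\Delta-E$ points of $Z^n$ are touched.*

**Lemma A.2.** *Let $\zeta>0$ and let $\delta$ be sufficiently small. Suppose $t$ is the level of a test, $\|v\|=1$ and $S(t,v)>2R+E$. Then $v$ is within $\zeta$ of $(0,b)/\|b\|$ for some $b$ in that test, and $S(t,v)\le2R+4r_b+E$.*

**Proof of both lemmas.** Suppose an assertion fails along a sequence with $\delta\to0$, and also $\eta\to0$ in Lemma A.1. Pass to a subsequence on which the level and the direction converge to $(t,v)$. The conditions on $v_0$ hold in the limit with $\eta=0$.

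Eventually every observation makes its nominal contribution, unless its nominal height is $t$ or $v$ vanishes at its nominal design point. At most two observations are of the first kind. By the choice of base points, at most $6d(J+2)$ are of the second kind, apart from the $2R$ slit observations of $b$ when $v=\pm(0,b)/\|b\|$.

Each reserve at which $v$ does not vanish has a touched point. This proves (c).

*Suppose $v=\pm(0,b)/\|b\|$ for a normal $b$.* Then eventually $S\le S_0+2R+E$. Here $\sigma_+\equiv0$. The frame contributions cancel, and so do those of the gates at a test level. Boosters of other normals contribute zero. Hence $S_0=\pm4r_b$ at the level of a test containing $b$, and $S_0=0$ at all other levels considered. Every assertion holds in this case.

*Suppose $v$ is any other direction.* Then eventually $S\le S_0+E$.

Let $t\in[t_1,t_2]$ and $v_0\ge0$. The frame contributes at most $2R$, the hubs at most $2\Delta$, and everything else at most zero. The hubs contribute at most zero if $v_0=0$ or $t=t_2$. This proves (a) and two cases of (b).

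It remains to show $S_0\le2R$ at a test level, and at $t_1$ when $v_0\le0$. At these levels $\chi=1$ for slits, anchors and frame units.

If some corner contains no frame point with $v(a)>0>v(-a)$, then
$$S_0\le2R-R/2^d+G+2\Delta=2R .$$
Otherwise the convex set $\{a:v(a)>0>v(-a)\}$ contains $Q$, so $\sigma_+=0$ and $\sigma_-=2$ on $Q$. At a test level this gives $S_0\le2R+2\Delta-2\Delta$. At $t_1$ with $v_0\le0$, the hubs contribute at most zero, so again $S_0\le2R$. ∎

For $i\le i'$ define the open interval
$$I(i,i')=\big((4i-\tfrac32)\kappa,\ (4i'-\tfrac32)\kappa\big),$$
which is empty when $i=i'$. Say that $x$ *passes $b$ with sign* $\omega\in\{\pm1\}$ if $\omega v(x)>0$ for some $v$ within $\zeta$ of $(0,b)/\|b\|$.

**Lemma A.3.** *Given $\eta$, the following hold for all sufficiently small $\zeta$ and all $x$ with $\|x\|>\eta$.*

*(i) The point $x$ does not pass every fence with both signs.*

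*(ii) If $x$ passes every fence and the normals of $z_i$ and $\neg z_{i'}$ with one common sign, then $x_2\ne0$ and $x_1/x_2\in I(i,i')$.*

**Proof.** Passing implies $\omega\,b^\top x/(\|b\|\|x\|)>-\zeta(1+1/\eta)$. Suppose a claim fails as $\zeta\to0$, and take a limit $u$ of the unit vectors $\omega x/\|x\|$.

In (i), $u$ is orthogonal to all fences, which is impossible.

In (ii), the fences give $0\le u_1\le(4q+1)\kappa u_2$ and $\kappa|u_k|\le u_1$ for $k\ge3$. Hence $u_2>0$. The two literals give $(4i-1)\kappa\le u_1/u_2\le(4i'-2)\kappa$. This is impossible if $i=i'$. Otherwise it puts $u_1/u_2$, and so eventually $x_1/x_2$, in $I(i,i')$. ∎

Choose $\eta$, then $\zeta$, then $\delta$, small enough for these lemmas, for IGP, and for the sign evaluations in Part (A). Each requirement holds on an interval $(0,\epsilon_0)$ and is a first-order condition of the kind in (F3). So each parameter can be taken to be $2^{-N}$, with $N$ a fixed polynomial in the size of the data already chosen. The constants $c_0$ and $H$ come from linear systems of bounded size. Thus $Z^n$ is constructed in time polynomial in $\Delta$ and the length of the formula.

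### Part (A)

**Claim.** *If the formula is satisfiable, then $m_+\le m_0$.*

Fix a satisfying assignment. Put
$$a^i=\begin{cases}5\,(4i\kappa\, e_1+e_2)&\text{if $z_i$ is true},\\ 5\,((4i-3)\kappa\, e_1+e_2)&\text{if $z_i$ is false}.\end{cases}$$
For large $\lambda$, let $Y$ consist of $m_0-K$ copies of $(0,\lambda)$ and $L$ copies of each $(-a^i,-\lambda)$. All these points lie on the fit $\lambda(1+2x_2/5)$, so $k^*(Z^n+Y)\ge m_0$.

Consider a fit $\beta(x)=t+\gamma^\top x$ that passes strictly below $(0,\lambda)$ and strictly above the other sites. We show that its depth is less than $m_0$. If $B$ denotes the number of touched outliers, it suffices to find $v$ with
$$S(\beta,v)>\rho+2B.\tag{4}$$

**Case (I): $c_0\Lambda\|\gamma\|>4t+1$.** Here $t-c_0\Lambda\|\gamma\|/2<-1/8$.

Let $v'\equiv1$ and $v''(x)=\tau-\gamma^\top x$ with $\tau>0$ small. If $\gamma=0$, use any nonzero vector in its place in $v''$. Both directions miss $(0,\lambda)$, so $B\le K$.

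In all but $d-1$ anchors, the two observations on one side have positive residuals and $v''>0$, while the other two have $v''<0$. Such an anchor contributes 4 to $S(\beta,v')+S(\beta,v'')$, less 2 for each zero residual. There are at most $p$ zero residuals. Hence
$$S(\beta,v')+S(\beta,v'')\ge8n_c-2n_c-14d .$$
One of the two scores is at least $3n_c-7d>\rho+2K$, which gives (4).

Outside Case (I) we have $t\ge-1/4$. The core and the outliers have $\|x\|\le10d$, so at their design points
$$|\beta(x)-t|\le\frac{4t+1}{4(4H+1)} .\tag{5}$$

**Case (II): not Case (I), and $t<H$.** By (5), the core residuals have their nominal signs at the level $t'=\lfloor t\rfloor+1/2$, with at most two exceptions. Let $j$ be the number of gates open at $t'$. Put
$$\alpha=\sum_{\text{anchor observations}}\operatorname{sgn}(y-\beta(x))\operatorname{sgn}x_1 .$$

The directions $v^\pm(x)=\frac12\pm x_1+x_2$ are positive on $Q$, on the corners and on the hubs. They are negative on the reflections of $Q$ and of the corners. So they touch no outlier. On the anchors they have the sign of $\pm x_1$. The table gives
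$$S(\beta,v^\pm)\ge2R+2\Delta-2j\pm\alpha-E .$$
Since $j\le\Delta$, one of them satisfies (4) if $j=0$ or $|\alpha|\ge2\Delta$.

Otherwise all boosters of some test are open. Let $b$ be its fence, or the normal of a true literal in its clause, and take $v=(\tau,b)$ with $\tau>0$ small. The touched outliers are those at $-a^i$ with $b^\top a^i<0$, so $B=\ell_b$.

All $2R$ slit observations of $b$ are untouched, because of their displacement by $\pm\delta b$. The boosters contribute $4r_b$. The gates contribute at least $-2\Delta$, and the anchors $\pm\alpha$. Therefore
$$S(\beta,v)\ge2R+4r_b-4\Delta-E=2R+2\ell_b+4\Delta-E>\rho+2B .$$

**Case (III): not Case (I), and $t\ge H$.** Take $v=-\beta$, which misses every observation with $|\beta(x)|>|y|$.

By (5), $\beta\ge t/2\ge h_1+2$ on the core and at the outliers. So the only core points that can be touched are the $2\Delta$ hub points and the $K-3\Delta$ upper reserve points. By the choice of $H$, at most $4d$ anchor observations are touched. The $K$ outliers at the $-a^i$ are missed. The depth is therefore at most
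$$(K-\Delta)+4d+(m_0-K)<m_0 .$$

**Conclusion.** Every deepest fit thus has $\beta(x)\operatorname{sgn}y\ge\lambda$ at some site $(x,y)$ of $Y$. In particular its norm exceeds $M$ when $\lambda$ is large.

Suppose it had $\beta(x)\operatorname{sgn}y<0$ at another site. Then $v=-\beta$ would miss that site, whose multiplicity is at least $p$. Lemma 3.1(i) would make the depth less than $m_0$, which is impossible. Hence
$$\sum_{\text{sites}}\beta(x)\operatorname{sgn}y\ge\lambda$$
for every deepest fit, and so on their convex hull. Letting $\lambda\to\infty$ proves the claim.

Satisfiability was used only to bound $B$. With no outliers, the same three cases show that $k^*(Z^n)<m_0$ for every formula, as used in Section 4.

### Part (B)

**Claim.** *Let $m\le m_0+\Delta/8$, and suppose that $Z^n+Y^m$ has a deepest fit of norm at least $M$. Then one literal can be selected from each clause so that the following holds. Whenever $z_i$ and $\neg z_{i'}$ with $i\le i'$ are both selected, $Y^m$ contains a point with $x_2\ne0$ and $x_1/x_2\in I(i,i')$.*

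By Lemma 3.1(i), every fit has depth at most $m+d$. For each level $t$, choose a unit direction $v^t$ that touches at most $m+d$ points of $Z^n+Y^m$. If $B(t)$ of them are outliers, then
$$S(t,v^t)\ge n-2m-2d+2B(t)\ge2R+\Delta/2+2B(t).\tag{6}$$

At a test level, (6) and Lemma A.2 give a normal $b$ of the test such that $v^t$ is within $\zeta$ of $(0,b)/\|b\|$ and
$$B(t)\le2r_b=\ell_b+4\Delta .\tag{7}$$
For a clause, select the corresponding literal.

Suppose that $z_i$ and $\neg z_{i'}$ are selected, that $i\le i'$, and that no outlier has $x_1/x_2\in I(i,i')$. Call an outlier *central* if $\|x\|\le\eta$.

**(i) Few outliers are noncentral.** Consider the two clause tests that selected these literals, together with all $4d-4$ fence tests. We show that every noncentral outlier $(x,y)$ is touched at one of them.

Suppose it is not. The sign of $y-t$ is nonincreasing in $t$. If it differs at the two clause levels, it is positive throughout the first round of fences and negative throughout the second. This contradicts Lemma A.3(i).

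If it is the same at both clause levels, it keeps that value throughout one of the two rounds. Lemma A.3(ii) then gives $x_1/x_2\in I(i,i')$, contrary to assumption.

By (7), the number of noncentral outliers is therefore at most
$$(i-1)L+(q-i')L+4\Delta(4d-2)\le K-L+16d\Delta=K-4d\Delta .\tag{8}$$

**(ii) The central outliers cannot pass the final levels.** Let $F(t)$ count the central outliers with $y\le t$, and let $F(t-)$ count those with $y<t$. For $t\in[t_1,t_2]$, (6) and Lemma A.1(b) exclude $|v^t_0|\le\eta$. Two possibilities remain.

*If $v_0^t>\eta$*, then $v^t$ is positive at every central outlier. Lemma A.1(a) and (6) give
$$F(t)\le B(t)\le\Delta .$$

*If $v_0^t<-\eta$*, then $v^t$ is negative at every central outlier. By Lemma A.1(c), the number of untouched outliers is at least $K-3\Delta-E-d\ge K-4\Delta$. With (8), this gives
$$F(t-)\ge4d\Delta-4\Delta>\Delta .$$

By Lemma A.1(b), the first possibility holds at $t_1$ and the second at $t_2$. The $(\Delta+1)$st smallest central response $t^*$ therefore lies in $(t_1,t_2)$. But $F(t^*)>\Delta$ and $F(t^*-)\le\Delta$, so neither possibility holds at $t^*$. This contradiction proves the claim.

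### Completion of the proofs

**Theorem 3.1.** If the formula is satisfiable, Part (A) gives $m_+\le m_0$.

Conversely, suppose $m_-\le m_0+\Delta/8$. Since $I(i,i)$ is empty, the selection in Part (B) never contains both $z_i$ and $\neg z_i$. The formula is then satisfiable. So an unsatisfiable formula has $m_->m_0+\Delta/8$.

The construction has $n\le P\Delta$, where $P$ is polynomial in the length of the formula. Choosing also $\Delta\ge(8P)^{1/\varepsilon}$ makes $\Delta/8\ge n^{1-\varepsilon}$ and keeps the reduction polynomial.

By (2), the values of the ABP in the two cases are separated by at least $n^{-\varepsilon}/4$. Applying this with $\varepsilon/2$ in place of $\varepsilon$, and $\Delta$ large enough, gives the last assertion.

**Theorem 3.2.** Take $q=2s+2$ and the satisfiable formula
$$z_1\wedge\neg z_2\wedge z_3\wedge\neg z_4\wedge\dots\wedge z_{q-1}\wedge\neg z_q .$$
Part (A) gives $m_+\le m_0$.

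In Part (B) every literal of this formula is selected. Any contamination to which Part (B) applies therefore has points with $x_1/x_2$ in each of the $s+1$ disjoint intervals $I(1,2),I(3,4),\dots,I(q-1,q)$. It has more than $s$ sites, so
$$m_s>m_0+\Delta/8\ge m_++\frac{n}{8P}.$$
Here $P$ depends only on $p$ and $s$, and $\Delta$ can be arbitrarily large. ∎
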